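# Overlooked or Rejected? Identifying Logit Preferences under Unrestricted Consideration Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A product may sell poorly because customers overlook it or because they examine it and prefer something else. We ask when exact choice probabilities across assortments can tell these explanations apart. Customers belong to $K$ logit types and may decline everything they consider. The joint distribution of type and consideration set does not depend on the assortment and is otherwise arbitrary. For one type, we give a necessary and sufficient condition for identification of the whole model. When every triple of products is sometimes considered together, the condition is that demand cannibalization is not symmetric. For $K\ge2$ types, $n\ge10$ products, and consideration sets of size at most $d$, we find the exact threshold: the preference vectors are generically identified if and only if $K\le\min\{d-1,n-4\}$. Assortments of size at most $K+1$ then suffice. With all assortments, the probability of a type and a consideration set is generically identified exactly when the set has at least $K$ products. Finally, if $n$ is sufficiently large relative to $K$, almost all preference vectors are identified under every consideration distribution in which each type sometimes considers any given $3K$ products together.

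## 1. Introduction

Two-stage choice models describe a customer who first forms a consideration set and then chooses within it (Manski 1977). The two stages call for different managerial actions. Take a hotel that receives few bookings on a travel website. If travelers never look at it, better placement will help. If they look at it and book elsewhere, it needs a better offer. A model can guide this decision only if the data determine which stage is responsible.

Akchen and Mitrofanov (2025) show that an arbitrary distribution over consideration sets is identified when the second stage is uniformly random. They also show that such a model produces only *symmetric* cannibalization: each of two products takes the same amount of demand from the other. Asymmetry requires preferences in the second stage. On the basis of a parameter count, they warn that adding preferences to an arbitrary consideration distribution puts identification at serious risk.

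We determine when this risk materializes for the standard second stage, a finite mixture of multinomial logit (MNL) models. Each type has its own consideration distribution, so consideration may depend on the type in any way. We use no covariates and no repeated observations of a customer. Our contributions are as follows.

- *Asymmetric cannibalization identifies both stages.* For one logit type, we characterize identification at every parameter value and recover the model in closed form (Theorem 1). If every triple is sometimes considered together, identification fails exactly on the data that the model of Akchen and Mitrofanov can also generate.

- *An exact threshold for heterogeneous customers.* Let $K\ge2$ and $n\ge10$, and let consideration sets have size at most $d$. The $K$ preference vectors are generically identified if and only if $K\le\min\{d-1,n-4\}$ (Theorem 2). Identification is global, among all models with at most $K$ types. We also determine which consideration probabilities are identified.

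- *Identification without genericity in the first stage.* Common consideration models, such as independent attention, are null sets among all distributions, so a generic result does not cover them. For very large $n$, we show that almost all preference vectors are identified under *every* distribution in which each type sometimes considers any given $3K$ products together (Theorem 3).

### 1.1. Related Literature on Identification

One line of work uses assortment variation, as we do. Manzini and Mariotti (2014) identify independent attention together with a single ranking. Aguiar (2017) and Jagabathula et al. (2024) allow arbitrary distributions over consideration sets. The closest result for heterogeneous preferences is that of Aguiar et al. (2023), who recover both consideration and full-consideration choice probabilities. Their preferences are nonparametric. However, they assume that preferences are independent of consideration and that the default is chosen only when nothing else is considered. Under the second assumption, which Akchen and Mitrofanov (2025) share, no-purchase probabilities reveal the first stage directly. We drop both assumptions and impose logit types instead.

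Some restriction on preferences is unavoidable. Gibbard (2021) shows that choice probabilities do not separate random preferences from random consideration. Bhattacharya and Martin (2026) show that sufficiently flexible preferences can absorb limited consideration entirely.

A second line of work uses other variation. Abaluck and Adams-Prassl (2021) identify particular consideration models from asymmetric responses to product characteristics, and Theorem 1 is in the same spirit. Barseghyan et al. (2021b) use covariates and single crossing. With unrestricted dependence between preferences and choice sets, Barseghyan et al. (2021a) obtain partial identification, and Aguiar and Kashaev (2019) obtain point identification from panel data. Kops et al. (2026) identify type shares when it is known which alternatives each type can choose. Chierichetti et al. (2018) study mixtures of two logits under full consideration. We know of no earlier point identification result from assortment variation alone for logit types with unrestricted, type-dependent consideration.

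Several of our tools are borrowed. The transform in Section 2.2 is the Möbius inversion behind the dividends of Harsanyi (1963) and the relation between best and worst choices (de Palma et al. 2017). Generic identification is a standard notion for latent class models (Allman et al. 2009). Comparing tangent spaces at two solutions comes from the theory of secant varieties (Chiantini and Ciliberto 2002). So does bounding a rank by dividing coordinates among the components (Draisma 2008).

## 2. Model Description

### 2.1. The Consider-then-Logit Model

Let $N=\{1,\dots,n\}$ be the set of products. The default option $0$ is always available. For a vector $u$, write $u(S)=\sum_{i\in S}u_i$, and let $e_i$ denote the $i$th unit vector.

A model with $K$ types is a pair $(\theta,\lambda)$. Here $\theta=(w^1,\dots,w^K)\in\Theta=(0,\infty)^{Kn}$ lists the logit weights of the types, and the default has weight one. The number $\lambda_k(C)$ is the probability that a customer has type $k$ and consideration set $C\subseteq N$. When assortment $S$ is offered, product $j\in S$ is chosen with probability

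$$
\mathbb P_j(S)=\sum_{k=1}^K\ \sum_{C\ni j}\lambda_k(C)\,\frac{w^k_j}{1+w^k(C\cap S)}. \tag{1}
$$

The latent class MNL model is the case in which $C=N$ always. The consideration set model of Akchen and Mitrofanov is the limit in which $K=1$ and all weights are equal and tend to infinity.

**Definition 1.** The *types are identified* from a collection of assortments if every model with at most $K$ types that has the same choice probabilities on those assortments has the same set of weight vectors $\{w^1,\dots,w^K\}$. Other quantities are identified in the same sense, after matching labels.

### 2.2. Separating the Two Stages

Let $m_k(T)=\sum_{C\supseteq T}\lambda_k(C)$ be the probability that a customer has type $k$ and considers all of $T$. By inclusion–exclusion,

$$
\lambda_k(C)=\sum_{T\supseteq C}(-1)^{|T\setminus C|}m_k(T). \tag{2}
$$

For nonempty $T$, define vectors $D(T)$ and $q(T;u)$, indexed by $j\in T$, by

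$$
D_j(T)=\sum_{S:\,j\in S\subseteq T}(-1)^{|S|-1}\mathbb P_j(S),\qquad
q_j(T;u)=\sum_{S:\,j\in S\subseteq T}(-1)^{|S|-1}\frac{u_j}{1+u(S)}. \tag{3}
$$

For example, $D_j(\{i,j\})=\mathbb P_j(\{j\})-\mathbb P_j(\{i,j\})$ is the demand that $i$ takes from $j$. The transform is triangular. Knowing $D(T)$ for all $|T|\le s$ is therefore equivalent to knowing the choice probabilities on all assortments of size at most $s$.

**Lemma 1.** *For every nonempty $T\subseteq N$,*

$$
D(T)=\sum_{k=1}^K m_k(T)\,q(T;w^k). \tag{4}
$$

*Proof.* Substitute (1) into (3), and fix $k$ and $C\ni j$. If some $i\in T$ is not in $C$, the terms for $S$ and $S\cup\{i\}$ cancel for each $S\not\ni i$. If $T\subseteq C$, the terms sum to $\lambda_k(C)q_j(T;w^k)$. $\square$

Thus preferences fix $K$ directions in $\mathbb R^T$, and consideration affects only the coefficients on those directions.

The directions have a simple meaning. For positive $u$, take independent exponential variables $X_i$ with rates $u_i$, and $X_0$ with rate one. Inclusion–exclusion gives

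$$
q_j(T;u)=\Pr(X_j<X_0\text{ and }X_i<X_j\text{ for all }i\in T\setminus\{j\})>0. \tag{5}
$$

This is the probability that $j$ is the least preferred product of $T$ and still beats the default.

If the weights are distinct positive powers of a parameter tending to infinity, then $q(T;u)\to e_h$, where $h$ has the lowest weight in $T$. We call this a *ranking limit*. Ranking limits show that any $\min\{K,|T|\}$ of the vectors $q(T;w^k)$ can be linearly independent. Their minors are rational functions, so this independence holds for almost all $\theta$.

## 3. Identifiability

### 3.1. One Preference Type

Let $K=1$ and drop the type index. Join products $i$ and $j$ by an edge if $m(\{i,j\})>0$. By (4) and (5), this graph is observable.

**Theorem 1.** *A one-type model $(w,\lambda)$ is identified from its choice probabilities if and only if every connected component of the graph contains a triple $T$ with $m(T)>0$ on which $w$ is not constant. In that case, assortments of size at most three determine $w$.*

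*Proof.* Put $a_i=1+w_i$ and $b_{ij}=1/(a_i+a_j-1)$. Summing over orderings in (5) gives

$$
q_i(\{i,j\};w)=\frac{w_iw_jb_{ij}}{a_i},\qquad
q_i(\{i,j,l\};w)=\frac{w_iw_jw_l}{1+w_i+w_j+w_l}\cdot\frac{b_{ij}+b_{il}}{a_i}. \tag{6}
$$

*Sufficiency.* On each edge, $a_iD_i(\{i,j\})=a_jD_j(\{i,j\})$. Hence, on each component, $a=\rho\alpha$ for a known vector $\alpha$ and an unknown scalar $\rho$. Take a triple $T=\{i,j,l\}$ as in the statement, labeled so that $\alpha_j\ne\alpha_l$. Define

$$
g_{ij}=\alpha_iD_i(T)+\alpha_jD_j(T)-\alpha_lD_l(T),
$$

and define $g_{il}$ likewise. By (6), $g_{ij}/b_{ij}=g_{il}/b_{il}>0$. Thus $g_{ij}\neq g_{il}$, and

$$
\frac1\rho=\frac{g_{ij}(\alpha_i+\alpha_j)-g_{il}(\alpha_i+\alpha_l)}{g_{ij}-g_{il}}. \tag{7}
$$

This determines $w$. Equation (4) and $m(\emptyset)=1$ then give $m$, and (2) gives $\lambda$.

*Necessity.* Suppose a component $B$ has no such triple. Every set in the support of $\lambda$ that meets $B$ lies in $B$, and it either has at most two products or has constant weights. Fix $\kappa>1$. Put $w'_i=\kappa a_i-1$ on $B$ and $w'_i=w_i$ elsewhere. By Lemma 1, the data are unchanged if we replace $w$ by $w'$ and each such set $C$ by a random subset $C'$ satisfying

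$$
\Pr(T\subseteq C')=q_j(T;w)/q_j(T;w')\qquad\text{for all }j\in T\subseteq C.
$$

If $|C|\le2$, the required probabilities are

$$
p_i=\frac{\kappa w_i}{w'_i}\in(0,1),\qquad p_{ij}=p_i\,\frac{p_ja_i+w_j}{a_i+w_j}=p_j\,\frac{p_ia_j+w_i}{a_j+w_i}.
$$

They are feasible because $p_ip_j\le p_{ij}\le\min\{p_i,p_j\}$.

If instead $w=1/c$ and $w'=1/c'$ on $C$, then $c'<c$, and the required probability is $\prod_{s=1}^{|T|}(c'+s)/(c+s)$. Draw $p$ from the $\mathrm{Beta}(c'+1,c-c')$ distribution and keep each product independently with probability $p$. This produces the required subset. $\square$

**Example 1.** Suppose that

$$
D(\{1,2\})=\left(\tfrac3{16},\tfrac18\right),\quad D(\{1,3\})=\left(\tfrac3{20},\tfrac3{40}\right),\quad D(\{1,2,3\})=\left(\tfrac{27}{280},\tfrac5{84},\tfrac{11}{280}\right).
$$

The pairs give $\alpha=(1,\frac32,2)$. Then $g_{12}=\frac{30}{280}$ and $g_{13}=\frac{24}{280}$, so (7) gives $\rho=2$ and $w=(1,2,3)$. By (4), half of the customers consider all three products.

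Cannibalization is *symmetric* if $\mathbb P_j(S\setminus\{i\})-\mathbb P_j(S)=\mathbb P_i(S\setminus\{j\})-\mathbb P_i(S)$ for all $S$ and distinct $i,j\in S$.

**Corollary 1.** *Let $K=1$ and $n\ge3$, and suppose $m(T)>0$ for every triple $T$. The model is identified if and only if cannibalization is not symmetric.*

*Proof.* By Theorem 1, identification fails exactly when $w$ is constant. Constant weights give symmetry by (1). If $w_i\ne w_j$, then (6) shows that symmetry fails at $S=\{i,j\}$. $\square$

Model (1) is a random utility model, so it satisfies the default regularity axiom of Akchen and Mitrofanov (2025). By their Theorem 2, the unidentified cases in Corollary 1 are exactly those that their model can reproduce.

### 3.2. The Threshold for Several Types

For $1\le d\le n$, let $\Lambda_d$ be the simplex of distributions $\lambda$ supported on sets of size at most $d$. The case $d=n$ imposes no restriction.

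**Theorem 2.** *Let $K\ge2$. The following statements hold for Lebesgue-almost all $(\theta,\lambda)\in\Theta\times\Lambda_d$.*

*(a) If $K\le\min\{d-1,n-4\}$, the types are identified from the assortments of size at most $K+1$.*

*(b) In that case, $\lambda_k(C)$ is identified from all assortments if and only if $|C|\ge K$.*

*(c) If $K\ge d$, or if $K\ge n-3$ and $n\ge10$, then a continuum of values of $\theta$, each paired with a distribution in $\Lambda_d$, give the same choice probabilities on all assortments.*

*Proof sketch.* When $|T|=K+1$, equation (4) places $D(T)$ on a hyperplane that depends only on preferences. We first show that these conditions determine $\theta$ locally, even if any one of them is dropped. This redundancy forces any second solution to have the same hyperplanes. It follows that the second solution's weights for each product are algebraic functions of the true weights for that product. We then continue the weights to complex values and compare poles in (3), which shows that the two solutions coincide. Section EC.2 gives the full proof.

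### 3.3. Identification without Generic Consideration

The next result places no genericity condition on $\lambda$.

**Theorem 3.** *Let $K\ge2$ and $n\ge3K(K+1)^2(2K+2)^K$. There is a null set $\Theta_0\subset\Theta$ with the following property. Let $\theta\notin\Theta_0$, and let $\lambda$ be any distribution with $m_k(T)>0$ for all $k$ and all $|T|=3K$. Then the types are identified from the assortments of size at most $3K$. Moreover, every $\lambda_k(C)$ with $|C|\ge K$ is identified from all assortments.*

Section EC.3 gives the proof. The condition on $\lambda$ holds, for example, if each type considers all products with some positive probability, however small. The bound on $n$ is very large, and we do not claim that it is necessary.

**Corollary 2.** *Under the hypotheses of Theorem 3, the entire model is identified from all assortments within each of the following classes:*

1. *consideration is independent of type and otherwise arbitrary;*
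2. *each type $k$ considers products independently, with probabilities $\gamma_{ki}$;*
3. *every consideration set has at least $K$ products.*

*Proof.* Theorem 3 identifies $\theta$ and every $m_k(T)$ with $|T|\ge K$. This settles class 3. Let $\pi_k=m_k(\emptyset)$ be the share of type $k$. In class 1, $m_k(T)=\pi_km(T)$. One set of size $3K$ determines $\pi$, and (4) then determines $m$. In class 2, $m_k(T)=\pi_k\prod_{i\in T}\gamma_{ki}$. The ratios $m_k(T\cup\{i\})/m_k(T)$ with $|T|=K$ and $i\notin T$ determine $\gamma$, and then $\pi$. $\square$

### 3.4. Implications of Theorem 2

First, the number of parameters is almost no obstacle to identification. The proof of Theorem 2(a) also applies to the class of models whose consideration sets all have at least $K$ products, for $2\le K\le n-4$. Almost every model in this class is completely identified within it. With $K=\lfloor n/2-n^{2/3}\rfloor$, the class has

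$$
Kn-1+K\sum_{t\ge K}\binom nt=(1-o(1))\,n2^{n-1}
$$

free parameters. The choice data have $n2^{n-1}$ free coordinates, so this is asymptotically the largest possible number. The model of Akchen and Mitrofanov has $2^n-1$ parameters.

Second, in a large product category the binding constraint is the size of consideration sets. Suppose $n\ge10$ and no customer considers more than four products. Then two or three types are generically identified and four are not, however many assortments are tried.

Third, the remaining ambiguity concerns only customers who consider fewer than $K$ products. In case (a), the data determine $s_k=\sum_{|C|\ge K}\lambda_k(C)$. The share of type $k$ therefore lies between $s_k$ and $1-\sum_{l\ne k}s_l$.

## 4. Concluding Remarks

With finitely many logit types, an unrestricted first stage need not prevent the identification of preferences. Consideration rescales the vectors $q(T;w^k)$ but cannot change their directions, and those directions generically determine the weights when $2\le K\le\min\{d-1,n-4\}$.

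Our results assume exact choice probabilities, including those of the default, and consideration sets that do not respond to the assortment. They give no finite-sample guarantee. Theorem 2 leaves open the finitely many cases with $n\le9$ and $n-3\le K<d$. It would also be useful to know whether Theorem 3 holds with $n$ linear in $K$.

---

# Electronic Companion

We write $\theta'=(v^1,\dots,v^K)$ for the weights of a competing model. If that model has fewer than $K$ types, we add copies of one of its types with zero mass. For a product $i$, let $\theta_i=(w^k_i)_k$, $\theta'_i=(v^l_i)_l$, and $x_i=(\theta_i,\theta'_i)$. A set used as a subscript collects these tuples over its products.

## EC.1. Algebraic Tools

Let $F\subset\mathbb C$ be a countable field. A tuple $\tilde x$ is a *specialization* of $x$ over $F$ if every polynomial over $F$ that vanishes at $x$ also vanishes at $\tilde x$. Two tuples are *conjugate* if each is a specialization of the other. Several tuples are *independent over $F$* if their joint transcendence degree over $F$ is the sum of their separate degrees.

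Over an algebraically closed field, a product of irreducible varieties is irreducible. This has the following consequence.

**Fact.** *Let $F$ be algebraically closed and let the tuples $x_i$ be independent over $F$. If each $\tilde x_i$ is conjugate to $x_i$, then $(\tilde x_i)_i$ is a specialization of $(x_i)_i$. If the $\tilde x_i$ are also independent, the two families are conjugate.*

### EC.1.1. A Test for Linear Independence

For $u\in\mathbb C^T$, call $S\subseteq T$ a *pole* of $u$ if $1+u(S)=0$. Call $u$ *simple* if it has at most one pole. The *leading vector* $\ell(u)$ of a simple vector is defined as follows. If there is no pole, $\ell(u)=q(T;u)$. If $S$ is the pole, $\ell(u)$ equals $u$ on $S$ and zero elsewhere.

**Lemma EC.1.** *Let $(\tilde u^1,\dots,\tilde u^L)$ be a specialization of $(u^1,\dots,u^L)$ over $F$, with all vectors simple. Let $E$ be a subspace, possibly zero, spanned by vectors with entries in $F$. If the $\ell(\tilde u^l)$ are linearly independent modulo $E$, then so are the $\ell(u^l)$.*

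*Proof.* For each $l$, choose a rational function of a variable vector $X$.

- If $u^l$ has a pole $S$, then $\tilde u^l$ has the same pole. Use the vector equal to $X$ on $S$ and zero elsewhere.
- If only $\tilde u^l$ has a pole $S$, use $(1+X(S))\,q(T;X)$.
- Otherwise use $q(T;X)$.

By (3), the function is defined at both $u^l$ and $\tilde u^l$, and at each it is a nonzero multiple of the leading vector. Append a basis of $E$ with entries in $F$ to these columns. Some maximal minor is nonzero at $\tilde u$. Its numerator is a polynomial over $F$, so it is also nonzero at $u$. $\square$

### EC.1.2. Tying Pairs of Products

Let $F$ be algebraically closed. Suppose that the $x_i$, $i\in T$, are independent over $F$, and that the $K$ entries of each $\theta_i$ are algebraically independent over $F$. Let $Z$ be a set of types, and choose disjoint pairs $S_k=\{i_k,j_k\}\subseteq T$ for $k\in Z$.

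Extend each $\theta_i$ to a transcendence basis of $F(x_i)$ over $F$. Assign complex values to all of these basis elements so that

$$
\tilde w^k_{i_k}=\tau_k,\qquad \tilde w^k_{j_k}=-1-\tau_k\qquad(k\in Z),
$$

with the $\tau_k$ and all remaining values algebraically independent over $F$. The values assigned to any single product are algebraically independent. They therefore extend to an embedding of $F(x_i)$ in $\mathbb C$ that fixes $F$. Let $\tilde x_i$ be the image of $x_i$. We say that $S_k$ has been *tied through type $k$*.

The construction has the following properties.

- **(T1)** Each $\tilde x_i$ is conjugate to $x_i$, so $\tilde x_T$ is a specialization of $x_T$.
- **(T2)** The tuples $\tilde x_{S_k}$ and the tuples of the untied products are independent over $F$.
- **(T3)** The tuples $\tilde x_{i_k}$ and $\tilde x_{j_k}$ are independent over $F(\tau_k)$. In particular, a number in both $F(\tilde x_{i_k})$ and $F(\tilde x_{j_k})$ is algebraic over $F(\tau_k)$.
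- **(T4)** For $k\in Z$, the only pole of $\tilde w^k$ is $S_k$.

## EC.2. Proof of Theorem 2

Let $\mathcal T$ be the family of sets of size $K+1$. For $T\in\mathcal T$, define $y_T(\theta)\in\mathbb R^T$ by

$$
y_T\cdot z=\det\big(z,q(T;w^1),\dots,q(T;w^K)\big).
$$

Let $A^k$ be the $|\mathcal T|\times n$ matrix with entries $A^k_{T,i}=y_T\cdot\partial q(T;w^k)/\partial w^k_i$. Its row $A^k_T$ is supported on $T$.

### EC.2.1. The Auxiliary Lemmas

**Lemma EC.2.** *Let $K\ge2$ and $|B|=K+2$. The square submatrix $A^k_B$ with rows $T\subset B$ and columns in $B$ is invertible for almost all $\theta$.*

*Proof.* The determinant is a rational function, so it suffices to show that it is not identically zero. Take $k=1$ and write $w=w^1$. Write $B=\{1,2,3\}\cup H$, where $H=\{h_2,\dots,h_K\}$. Send each type $k\ge2$ to a ranking limit in which $h_k$ has the lowest weight and product $3$ has the second lowest. The rows converge to nonzero multiples of the gradients in $w$ of the $K+2$ functions

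$$
R_{ij}=\frac{q_i(H\cup\{i,j\};w)}{q_j(H\cup\{i,j\};w)}\quad(ij=12,23,31),\qquad
G_h=\frac{q_1(B\setminus\{h\};w)}{q_2(B\setminus\{h\};w)}\quad(h\in H).
$$

We show that these gradients are independent at a generic point of the subspace on which $w_h=c$ for all $h\in H$. On this subspace, all the $G_h$ restrict to one function $G(w_1,w_2,w_3,c)$.

*Reduction to four variables.* If $K\ge3$, symmetry in $H$ gives

$$
\nabla G_h-\nabla G_{h'}=\frac{\partial G/\partial c}{K-2}\,(e_{h'}-e_h).
$$

For generic $w_1,w_2,w_3$, the function $G$ is not constant in $c$. Indeed, its numerator has a pole at $c=-1-w_1$ and its denominator does not. So any vector orthogonal to all the gradients is constant on $H$. The same is trivially true when $K=2$.

Put $z=1/c$ and $\Phi=R_{12}R_{23}R_{31}$. It now suffices to show that the Jacobian determinant of $(R_{12},R_{23},G,\Phi)$ with respect to $(w_1,w_2,w_3,z)$ is not identically zero.

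*Behavior at $z=0$.* These functions are analytic at $z=0$, where every term of (3) involving $H$ vanishes. There, (6) gives

$$
R_{12}=\frac{a_2}{a_1},\qquad R_{23}=\frac{a_3}{a_2},\qquad
G=\frac{a_2}{a_1}\cdot\frac{b_{12}+b_{13}}{b_{12}+b_{23}},\qquad\Phi=1.
$$

The first two functions are coordinates on the space of rays $\{\rho a\}$. Along a generic ray, $G$ is a nonconstant rational function of $\rho$, because it has a pole at $\rho=1/(a_1+a_3)$. Hence $(R_{12},R_{23},G,z)$ are local coordinates near a generic point with $z=0$. If the Jacobian determinant vanished identically, then $\partial\Phi/\partial z$ would vanish in these coordinates. This would give $\Phi\equiv1$.

*Ruling out $\Phi\equiv1$.* Fix $c>0$ and write $R_{ij}=R(w_i,w_j)$, so that $R(x,y)R(y,x)=1$. If $\Phi\equiv1$, then $R(x,y)=\psi(x)/\psi(y)$ with $\psi(x)=R(x,1)$.

Consider the lines $1+x+y=0$ and $1+x+y+c=0$. Since $H\ne\emptyset$, the numerator and denominator of $R$ both have simple poles along each line, with residues in the ratio $x:y$. So $R=x/y$ at generic points of both lines. The rational function $\chi(x)=\psi(x)/x$ therefore satisfies

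$$
\chi(x)=\chi(-1-x)=\chi(-1-c-x).
$$

Thus $\chi$ is periodic, hence constant, and $R(x,y)\equiv x/y$. But (3) shows that $R$ has a pole along $x=-1$, which is a contradiction. $\square$

For $m=(m_k(T))\in\mathbb R^{K|\mathcal T|}$, let $M(\theta,m)$ be the $|\mathcal T|\times Kn$ matrix whose row $T$ is

$$
\big(m_1(T)A^1_T,\dots,m_K(T)A^K_T\big).
$$

**Lemma EC.3.** *If $2\le K\le n-4$, then for almost all $(\theta,m)$ the matrix $M$ has rank $Kn$ after any one row is deleted.*

*Proof.* For $\mathcal X\subseteq\mathcal T$, let $r(\mathcal X)$ be the generic rank of the corresponding rows of $A^k$. By symmetry, $r$ does not depend on $k$ and is invariant under permutations of the products. By Lemma EC.2, a null vector of $A^k$ vanishes on every set of $K+2$ products. Hence $r(\mathcal T)=n$.

Take a basis $\mathcal B$ of this matroid and a uniformly random permutation $\pi$ of the products. Then

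$$
r(\mathcal X)\ge\mathbb E\,|\pi\mathcal B\cap\mathcal X|=n|\mathcal X|/|\mathcal T|.
$$

Also, $|\mathcal T|\ge\binom n3>n(n-4)\ge Kn$. It follows that

$$
K\big(r(\mathcal T)-r(\mathcal X)\big)\le|\mathcal T\setminus\mathcal X|\qquad\text{for all }\mathcal X\subseteq\mathcal T.
$$

The base packing theorem (Edmonds 1965) states that a matroid has $K$ pairwise disjoint bases exactly when this inequality holds. Let $\mathcal B_1,\dots,\mathcal B_K$ be such bases, and let $m_k$ be the indicator of $\mathcal B_k$. For generic $\theta$, the rows in $\bigcup_k\mathcal B_k$ form an invertible block diagonal matrix.

Because $|\mathcal T|>Kn$, some row is unused. By permuting the products, we can make it any prescribed row. So each row is avoided by a maximal minor that is a nonzero rational function. $\square$

**Lemma EC.4.** *Let $2\le K<n$, and let $F\subset\mathbb C$ be countable and algebraically closed. Suppose that $\theta$ and $\theta'$ in $\Theta$ each have algebraically independent entries over $F$, and that every $\theta'_i$ is algebraic over $F(\theta_i)$. If $q(T;w^k)$ lies in the span of $q(T;v^1),\dots,q(T;v^K)$ for all $T\in\mathcal T$, then $w^k=v^l$ for some $l$.*

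*Proof.* The hypotheses imply that the $x_i$ are independent over $F$ and that $\theta_i$ is algebraic over $F(\theta'_i)$. Fix products $i\ne j$, and take $T=\{i,j,h_1,\dots,h_{K-1}\}$. Tie $\{i,j\}$ through type $k$, and put

$$
z=\ell(\tilde w^k)=\tilde w^k_ie_i+\tilde w^k_je_j.
$$

Every entry of $\tilde\theta'_T$ is transcendental over $F$. Its entries at $h_1,\dots,h_{K-1}$ are algebraically independent over $F_1=F(\tilde x_i,\tilde x_j)$. So the only possible pole of any $\tilde v^l$ is $\{i,j\}$.

By (T1) and Lemma EC.1, the vectors $\ell(\tilde v^1),\dots,\ell(\tilde v^K)$ are linearly dependent modulo $z$. Apply the same lemma over $F_1$. The dependence then persists when we assign any values to the entries at the $h$'s, provided that the vectors remain simple.

The pair $(\tilde\theta'_i,\tilde\theta'_j)$ has transcendence degree $2K-1$ over $F$. Hence at most one of the $3K$ equations

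$$
\tilde v^l_i+\tilde v^l_j=-1,\qquad \tilde v^l_i+\tilde v^l_j=0,\qquad \tilde v^l_i=\tilde v^l_j\qquad(l=1,\dots,K)
$$

holds. Since $K\ge2$, we can relabel so that $\tilde v^l_i+\tilde v^l_j\notin\{0,-1\}$ for $l<K$, and $\tilde v^K_i\ne\tilde v^K_j$. For $l<K$, set $\tilde v^l_{h_l}=-1$. The only pole of $\tilde v^l$ is then $\{h_l\}$, and its leading vector is $-e_{h_l}$.

Suppose that $\tilde v^K_i+\tilde v^K_j\ne-1$. Set $\tilde v^K_{h_1}=-1-\tilde v^K_i$. The only pole of $\tilde v^K$ is then $\{i,h_1\}$. The $K$ leading vectors span the subspace with zero $j$th coordinate, which does not contain $z$. This contradicts the dependence.

Therefore $\tilde v^K_i+\tilde v^K_j=-1$. The dependence now forces $(\tilde v^K_i,\tilde v^K_j)$ to be proportional to $(\tilde w^k_i,\tilde w^k_j)$. Both pairs sum to $-1$, so they are equal.

By conjugacy, we have shown that for all $i\neq j$ there is an $l$ with $v^l_i=w^k_i$ and $v^l_j=w^k_j$. The entries of $\theta'_i$ are distinct, so $l$ does not depend on $j$. Hence $v^l=w^k$. $\square$

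### EC.2.2. Proof of Part (a)

We use the following facts about semialgebraic sets (Bochnak et al. 1998). Their images under semialgebraic maps are semialgebraic and have no larger dimension. A semialgebraic set with empty interior is null. A semialgebraic family of nonempty sets, indexed by an open set, has a semialgebraic selection that is analytic on some open ball.

Let $\Omega=\Theta\times\mathbb R^{K|\mathcal T|}$, and define

$$
\Psi(\theta,m)=\Big(\sum_km_k(T)\,q(T;w^k)\Big)_{T\in\mathcal T}.
$$

Let $\Omega^\circ$ be the open set on which every $y_T$ is nonzero, every $A^k_B$ is invertible, and the conclusion of Lemma EC.3 holds. Its complement has lower dimension.

*Step 1: The tangent space determines the hyperplanes.* Fix a point of $\Omega^\circ$. If $d\Psi(\dot\theta,\dot m)=0$, taking inner products with the $y_T$ gives $M\dot\theta=0$. Hence $\dot\theta=0$, and then $\dot m=0$. So $d\Psi$ is injective.

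The orthogonal complement of its image is

$$
\{(t_Ty_T)_{T\in\mathcal T}:\ t^\top M=0\}.
$$

Each row of $M$ is a combination of the others. So for each $T$, some such $t$ has $t_T\ne0$. The image of $d\Psi$ therefore determines every line $\mathbb Ry_T$.

*Step 2: A second solution has the same hyperplanes.* Call $(\theta,m)$ *bad* if $\Psi(\theta,m)=\Psi(\theta',m')$ for some $(\theta',m')\in\Omega$ such that some $w^k$ is not among the $v^l$. The bad set is semialgebraic. Suppose that it has an interior point.

Since $\Psi$ is locally injective on $\Omega^\circ$, the points of $\Omega^\circ$ that map into $\Psi(\Omega\setminus\Omega^\circ)$ form a set of lower dimension. Hence, on some ball of bad points in $\Omega^\circ$, we can select a witness $(\theta',m')\in\Omega^\circ$ analytically and semialgebraically.

By the chain rule, the image of $d\Psi$ at $(\theta,m)$ is contained in its image at $(\theta',m')$. The two images have equal dimension, so they coincide. By Step 1,

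$$
\mathbb Ry_T(\theta')=\mathbb Ry_T(\theta)\qquad\text{for all }T\in\mathcal T. \tag{EC.1}
$$

Fix $m$. Then $\theta'$ is an analytic semialgebraic function of $\theta$ on an open box.

*Step 3: The second solution is determined product by product.* For $|B|=K+2$, let $\Gamma_B$ map $\theta_B$ to the lines $(\mathbb Ry_T)_{T\subset B}$. Differentiating $y_T\cdot q(T;w^k)=0$ gives

$$
\dot y_T\cdot q(T;w^k)=-A^k_T\,\dot w^k.
$$

If all the lines are stationary, the left side vanishes. Then $A^k_B\dot w^k_B=0$ for all $k$, so $\dot\theta_B=0$. Thus $d\Gamma_B$ is injective at both $\theta_B$ and $\theta'_B$.

Now differentiate the identity $\Gamma_B(\theta'_B)=\Gamma_B(\theta_B)$. We find that $\partial\theta'_B/\partial\theta_B$ is invertible and that $\partial\theta'_B/\partial\theta_j=0$ for $j\notin B$. For any $i\ne j$, some $B$ contains $i$ and omits $j$. Hence $\theta'_i=f_i(\theta_i)$, where each $f_i$ is a semialgebraic local diffeomorphism.

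*Step 4: Conclusion.* Each coordinate of each $f_i$ satisfies a nonzero polynomial equation with its arguments. Let $F$ be a countable algebraically closed field containing the coefficients of these equations. For almost every $\theta$ in the box, $\theta$ and $\theta'$ each have algebraically independent entries over $F$. By (EC.1) and Lemma EC.4, every $w^k$ is among the $v^l$. This contradicts the choice of $\theta'$, so the bad set is null.

Finally, since $d\ge K+1$, the map $\lambda\mapsto(m_k(T))_{k,\,T\in\mathcal T}$ sends the affine hull of $\Lambda_d$ onto $\mathbb R^{K|\mathcal T|}$. Indeed, moving type-$k$ mass from a set of size $K$ to a set $T\in\mathcal T$ changes only the coordinate $m_k(T)$. So the preimage of the bad set is null, and Lemma 1 gives part (a). This last argument also applies to the class in Section 3.4. $\square$

### EC.2.3. Proof of Parts (b) and (c)

We may assume that $\lambda$ is in the relative interior of $\Lambda_d$. We may also assume that, for every $T$, any $\min\{K,|T|\}$ of the vectors $q(T;w^k)$ are linearly independent.

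*Part (b).* Given $\theta$, equation (4) determines $m_k(T)$ for $|T|\ge K$. Then (2) determines $\lambda_k(C)$ for $|C|\ge K$.

If $0<|C|<K$, there is a relation $\sum_lc_l\,q(C;w^l)=0$ with $c_k\ne0$. If $C=\emptyset$, choose $c$ with $\sum_lc_l=0$ and $c_k\ne0$. Add $\varepsilon c_l$ to each $m_l(C)$, and leave all other values of $m$ unchanged. For small $\varepsilon$, equation (2) gives a distribution in $\Lambda_d$ with the same choice probabilities and a different $\lambda_k(C)$.

*Part (c).* Let $\mathcal U=\{T:K<|T|\le d\}$, and consider the map

$$
\big(\theta,(m_k(T))_{k,\,T\in\mathcal U}\big)\mapsto(D(T))_{T\in\mathcal U}.
$$

The dimension of its domain minus that of its target is $Kn-\sum_{T\in\mathcal U}(|T|-K)$. If $K\ge d$, the sum is zero. If $K\ge n-3$ and $n\ge10$, the sum is at most

$$
\binom n2+2n+3<n(n-3)\le Kn.
$$

In both cases, the constant rank theorem gives a curve in the fiber through almost every point. The weights vary along this curve, since $\theta$ and $D(T)$ determine the $m_k(T)$ for $T\in\mathcal U$.

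For $1\le|T|\le\min\{K,d\}$, the vectors $q(T;w^k)$ span $\mathbb R^T$. We can therefore adjust the $m_k(T)$ continuously along the curve to keep $D(T)$ fixed. Keep each $m_k(\emptyset)$ fixed, and keep $m_k(T)=0$ for $|T|>d$. Near the starting point, (2) gives a distribution in $\Lambda_d$ with the same choice probabilities. $\square$

## EC.3. Proof of Theorem 3

Let $\Theta_0$ consist of all $\theta$ whose entries are algebraically dependent over $\mathbb Q$. This is a countable union of null sets. Fix $\theta\notin\Theta_0$ and $\lambda$ as in the theorem. Take any competing model with the same probabilities on assortments of size at most $3K$. By Lemma 1, for $1\le|T|\le3K$,

$$
\sum_km_k(T)\,q(T;w^k)=\sum_lm'_l(T)\,q(T;v^l),\qquad\text{with every }m_k(T)>0. \tag{EC.2}
$$

*Step 1: Finding independent products.* Put $r=3K(2K+2)^K$. We maintain disjoint sets $B$ and $P$ such that the entries of $\theta_P$ are algebraically independent over $\mathbb Q(x_B)$. Start with $B=\emptyset$ and $P=N$.

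In each round, take a maximal set $I\subseteq P$ whose tuples $x_i$ are independent over $\mathbb Q(x_B)$. Stop if $|I|\ge r$. Otherwise, move $I$ from $P$ to $B$. Adjoining $\theta_I$ preserves the algebraic independence of the remaining entries of $\theta_P$. Adjoining $\theta'_I$ lowers their transcendence degree by at most $K|I|$. So we can restore the invariant by discarding at most $K|I|$ more products from $P$.

By the maximality of $I$, each such round lowers the transcendence degree of every surviving $x_i$ over $\mathbb Q(x_B)$. That degree always lies between $K$ and $2K$, so no product can survive $K+1$ rounds. But $K+1$ rounds remove fewer than $(K+1)^2r\le n$ products. The process must therefore stop. Let $F$ be the algebraic closure in $\mathbb C$ of the final field $\mathbb Q(x_B)$.

*Step 2: Finding products with a common pattern.* For $i\in I$, let $Z_i$ be the set of types $k$ for which $w^k_i$ is transcendental over $F(\theta'_i)$.

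If $Z_i=\emptyset$, the entries of $\theta'_i$ are algebraically independent over $F$. In that case, write $\sigma_i(k)=l$ when $v^l_i$ is algebraic over $F(w^k_i)$. Algebraic independence within $\theta_i$ and within $\theta'_i$ makes $\sigma_i$ a well-defined injective partial map.

The *pattern* of $i$ records $Z_i$. If $Z_i=\emptyset$, it also records $\sigma_i$ and which of the equalities $v^{\sigma_i(k)}_i=w^k_i$ hold. There are at most $2^K-1+(2K+1)^K\le(2K+2)^K$ patterns. So some set $T\subseteq I$ of $3K$ products has a common pattern. Write $Z$ and $\sigma$ for the common values.

*Step 3: The set $Z$ is empty.* Suppose not. Let $z_i$ consist of $\theta'_i$ and the $w^k_i$ with $k\notin Z$. This tuple is algebraic over $F(\theta'_i)$.

Among the vectors $q(T;v^l)$ and the vectors $q(T;w^k)$ with $k\notin Z$, choose a basis of their span $V$. Choose a set $J$ of $\dim V$ rows on which this basis has a nonzero minor. Since $\dim V\le2K-|Z|$, at least $2|Z|$ products of $T$ lie outside $J$. For each $k\in Z$, tie a pair of them through type $k$.

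For $k\in Z$, the number $\tau_k$ is transcendental over $F(\tilde z_{i_k})$. By (T3), the tuple $\tilde z_{i_k}$ therefore has the same transcendence degree over $F(\tilde x_{j_k})$ as over $F$. Together with (T2), this shows that the $\tilde z_i$ are independent over $F$. By the Fact, $\tilde z_T$ is conjugate to $z_T$.

Consequently, the weight vectors behind the chosen basis still have no poles, and their minor on $J$ is still nonzero. By (T4), the leading vectors $\ell(\tilde w^k)$, $k\in Z$, are nonzero and have disjoint supports outside $J$. Lemma EC.1 shows that the $q(T;w^k)$, $k\in Z$, are linearly independent modulo $V$. This contradicts (EC.2).

*Step 4: The two models have the same weights on $T$.* Tie $K$ disjoint pairs $S_1,\dots,S_K$ in $T$, one through each type. Let $W$ be their union, and write $T\setminus W=\{h_1,\dots,h_K\}$. Call $l$ *unmatched* if $v^l$ does not coincide on $T$ with any $w^k$.

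Suppose that $l$ is unmatched and that $S$ is a pole of $\tilde v^l$. By (T2), the contribution to $\tilde v^l(S)$ from each pair, and from each untied product, lies in $F$. No single entry lies in $F$, so $S$ is a union of pairs. For each pair $S_k\subseteq S$, property (T3) shows that $\tilde v^l_{i_k}$ is algebraic over $F(\tau_k)$. Hence $l=\sigma(k)$. Since $\sigma$ is injective, $S$ is a single pair $S_k$, and $\tilde v^l$ is simple.

In this case, the common pattern gives $\tilde v^l_{i_k}\ne\tilde w^k_{i_k}$. The vectors $\ell(\tilde v^l)$ and $\ell(\tilde w^k)$ are supported on $S_k$, are different, and both have coordinate sum $-1$. They are therefore linearly independent. It follows that the leading vectors of all the $\tilde w^k$ and of all the unmatched $\tilde v^l$ with a pole are linearly independent. They all lie in $E=\operatorname{span}\{e_i:i\in W\}$.

Now consider the unmatched $\tilde v^l$ with no pole. Since $Z=\emptyset$, their entries outside $W$ are algebraically independent over $F(\tilde x_W)$ and may be specialized freely. Their entries on $W$ are nonzero.

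For each such $l$, there is a set $U\subseteq W$ whose sum $\tilde v^l(U)$ is attained by no other subset of $W$. To find it, take a real-linear functional on $\mathbb C$ that vanishes at none of these entries, and let $U$ be the set on which it is positive. Set $\tilde v^l_{h_l}=-1-\tilde v^l(U)$. This value is nonzero because $U$ was not a pole. The only pole is now $U\cup\{h_l\}$, and the leading vector is a nonzero multiple of $e_{h_l}$ modulo $E$. By Lemma EC.1 over $F(\tilde x_W)$, the leading vectors of these types were linearly independent modulo $E$ before this last specialization.

A second application of Lemma EC.1, using (T1), shows that the $q(T;w^k)$ and the unmatched $q(T;v^l)$ are linearly independent. In (EC.2), each $w^k$ must therefore coincide on $T$ with some $v^l$. The $w^k$ are distinct on $T$, so we can relabel to obtain $v^k=w^k$ on $T$ for every $k$.

*Step 5: The remaining products.* Fix $i\notin T$. The entries of $\theta_T$ are algebraically independent over $\mathbb Q(\theta_i)$, and $\theta'_i$ has only $K$ entries. So we can choose $2K$ products $h_1,h'_1,\dots,h_K,h'_K$ in $T$ whose true weights are algebraically independent over $\mathbb Q(x_i)$. Let $T'$ consist of these products and $i$.

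Let $\Delta=\{k:v^k_i\ne w^k_i\}$. On $T'\setminus\{i\}$ we have $v^k=w^k$. Specialize these common entries by setting

$$
\tilde w^k_{h_k}=-1-w^k_i\quad\text{for all }k,\qquad
\tilde w^k_{h'_k}=-1-v^k_i\quad\text{for }k\in\Delta,
$$

and leave the other entries unchanged. The numbers $w^k_i$ and $v^k_i$ are positive, and they differ when $k\in\Delta$. So the only pole of $\tilde w^k$ is $\{i,h_k\}$. For $k\in\Delta$, the only pole of $\tilde v^k$ is $\{i,h'_k\}$.

Outside row $i$, the leading vectors are nonzero multiples of distinct unit vectors. By Lemma EC.1, the vectors $q(T';w^k)$ for all $k$, together with $q(T';v^k)$ for $k\in\Delta$, are linearly independent. Since $|T'|=2K+1\le3K$, this contradicts (EC.2) unless $\Delta=\emptyset$. Hence $\theta'=\theta$.

Finally, $\theta\notin\Theta_0$ implies that the $q(T;w^k)$ are linearly independent whenever $|T|\ge K$. Equations (4) and (2) then determine $\lambda_k(C)$ for all $|C|\ge K$. $\square$
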